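\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newcommand{\RR}{\mathbb R}
\newcommand{\bfx}{{\bf x}}
\newcommand{\bfy}{{\bf y}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\bfc}{{\bf c}}
\newcommand{\bfe}{\boldsymbol{\epsilon}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\newcommand{\FG}{\mathrm{FG}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Proving large support for Fisher-Gaussian mixtures using pointwise lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Mukhopadhyay, Li and Dunson showed that a Dirichlet process mixture of Fisher-Gaussian kernels gives positive probability to every Kullback-Leibler neighborhood of a sufficiently regular density. Their proof follows the standard scheme for kernel mixtures, which calls for continuity and equicontinuity estimates, and here also for inequalities between Bessel functions. This article gives a short proof that needs none of these. With positive prior probability the random density lies everywhere above one fixed function, and two applications of dominated convergence show that this function can be chosen close to the truth. Apart from the Cauchy-Schwarz inequality and the definition of the Dirichlet process, we use only elementary facts on Gaussian convolution. The argument also weakens the four original assumptions to finite entropy and a finite second moment, both of which are necessary.

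\medskip
\noindent{\bf Key Words:} Dirichlet process, Fisher-Gaussian kernel, Kullback-Leibler support, mixture model, posterior consistency.

\section{Introduction}

Consistency proofs in Bayesian density estimation usually begin by placing the true density $f_0$ in the Kullback-Leibler (KL) support of the prior $\Pi$. This means that
\begin{equation}\label{eq:KL}
\Pi\{f: KL(f_0,f)<\varepsilon\}>0\quad\mbox{for all }\varepsilon>0,
\qquad\mbox{where } KL(f_0,f)=\int f_0\log\frac{f_0}{f}.
\end{equation}
Weak consistency of the posterior then follows from \cite{S1965}. We study the mixtures of Fisher-Gaussian (FG) kernels that \cite{MLD2019} introduced for data lying near a curved set. Their main theorem is (\ref{eq:KL}) for this prior, under assumptions A--D of Section \ref{sec:asy}.

The usual method for proving (\ref{eq:KL}) was developed by \cite{GGR1999}, \cite{T2006} and \cite{WG2008}. It has three stages. One approximates $f_0$ by a particular mixture, shows that the divergence changes little with the bandwidth, and shows that it changes little with the mixing distribution. The first stage relies on local lower bounds for $f_0$, and the last on equicontinuity of the kernel. Even for Gaussian kernels, the resulting conditions involve the local infimum of $f_0$ and a moment of order above two (see \citealp[Example 7.4]{GV2017}, and the recent account in \citealp[Proposition 1]{BW2026}). \cite{MLD2019} carry out all three stages from the closed form of the FG kernel. This takes many pages of estimates, including bounds on ratios of Bessel functions that treat dimension two separately.

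Another line of work concerns the approximation stage alone. \cite{N2010} places narrow Gaussians on a fine partition and adds one wide Gaussian for the tails. The closest result to ours is \citet[Theorem 4.2]{N2026}, which also uses a wide component. It shows that a continuous, strictly positive density with finite entropy and second moment is a KL limit of finite Gaussian mixtures. These constructions use components of unequal variances, whereas the FG model has one common variance, and they leave the prior probability in (\ref{eq:KL}) still to be bounded.

Our starting point is that an upper bound on $KL(f_0,f)$ needs only a lower bound on $f$. An FG kernel on a small sphere dominates, on the whole space and up to a factor near one, a slightly narrower Gaussian centered nearby. Summing this over finitely many cubes replaces the second and third stages. For the first stage, we put a little Gaussian mass into the distribution of the centers. After smoothing it becomes a lower bound that does not depend on the bandwidth, so no local property of $f_0$ is needed.

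The ingredients have precedents. The added mass is a common-variance version of the wide component of \cite{N2010} and \cite{N2026}. Enveloping shifted Gaussians by a wider one is familiar from bracketing entropy calculations (see, e.g., \citealp{GW2000}), and prescribing the Dirichlet masses of small cells is familiar from work on posterior rates \citep{GV2001}. Our contribution is to combine them into a direct proof of (\ref{eq:KL}). No result of these papers is assumed.

We bound the kernel in Section \ref{sec:ker} and specify the prior in Section \ref{sec:mix}. The support theorem is stated in Section \ref{sec:asy} and discussed in Section \ref{sec:dis}. The Appendix gives all the proofs.

\section{The Fisher-Gaussian Kernel}\label{sec:ker}

Write $\phi_t$ for the $N({\bf 0},tI)$ density on $\RR^d$. For a unit vector $\bfmu$ and $\tau\geq0$, let $\nu_{\bfmu,\tau}$ be the von Mises-Fisher (vMF) distribution, whose density on the unit sphere is proportional to $\exp(\tau\bfmu'\bfy)$. The FG kernel with center $\bfc$ and radius $r$ is the density of $\bfc+r\bfy+\bfe$, where $\bfy\sim\nu_{\bfmu,\tau}$ and $\bfe\sim N({\bf 0},\sigma^2I)$ are independent:
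\begin{equation}\label{eq:FG}
\FG_\sigma(\bfx\mid\bfc,r,\bfmu,\tau)=\int\phi_{\sigma^2}(\bfx-\bfc-r\bfy)\,\nu_{\bfmu,\tau}(d\bfy).
\end{equation}
We never evaluate this integral. The support theorem uses only the following property.

\begin{lemma}\label{lm:ker}
Given $t>0$ and $0<a<1$, there is an $\eta>0$ such that
$$\FG_\sigma(\bfx\mid\bfc,r,\bfmu,\tau)\geq a\,\phi_t(\bfx-\bfz)\qquad\mbox{for all }\bfx,\bfmu,\tau,$$
whenever $\|\bfc-\bfz\|\leq\eta$, $0<r\leq\eta$ and $t+\eta\leq\sigma^2\leq t+2\eta$.
\end{lemma}

\section{Mixtures and Prior Specifications}\label{sec:mix}

Fix vMF parameters $(\bfmu_j,\tau_j)$, $j=1,\ldots,M$, and let $\Delta_M$ be the set of probability vectors $\bfpi=(\pi_1,\ldots,\pi_M)$. A distribution $P$ on $\RR^d\times(0,\infty)\times\Delta_M$ and a bandwidth $\sigma$ determine the density
\begin{equation}\label{eq:mix}
f_{P,\sigma}(\bfx)=\int\sum_{j=1}^M\pi_j\,\FG_\sigma(\bfx\mid\bfc,r,\bfmu_j,\tau_j)\,dP(\bfc,r,\bfpi).
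\end{equation}
The prior $\Pi$ is the law of $f_{P,\sigma}$ when $\sigma^2$ is inverse-gamma and $P$ is an independent Dirichlet process with concentration $\alpha>0$ and base measure
$$G_0=N({\bf 0},\sigma_c^2I)\times G_r\times\mathrm{Dir}(p,\ldots,p).$$
By definition \citep{F1973}, the vector $(P(A_0),\ldots,P(A_N))$ is then Dirichlet with parameters $\alpha G_0(A_0),\ldots,\alpha G_0(A_N)$ for each measurable partition $A_0,\ldots,A_N$.

\cite{MLD2019} specify the radius distribution $G_r$ as $N_+(\mu_r,\sigma_r^2)$, a Gaussian truncated to $(0,\infty)$. We allow any $G_r$ such that
\begin{equation}\label{eq:rad}
G_r\{(0,\eta]\}>0\qquad\mbox{for all }\eta>0.
\end{equation}
In their Section 4 the same distribution is written $N_\delta(\mu_r,\sigma_r^2)$, with the role of $\delta$ left undefined. Their proof sends the radius to zero, and so also relies on (\ref{eq:rad}). Nothing is lost by this reading: Proposition \ref{pr:sharp}(a) below shows that the theorem would be false if $N_\delta$ meant truncation to $(\delta,\infty)$ with $\delta>0$.

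\section{Asymptotic Properties}\label{sec:asy}

The prior enters the argument only through the next lemma, in which $*$ denotes convolution.

\begin{lemma}\label{lm:prior}
Let $t>0$, and let $h\geq0$ be a measurable function on $\RR^d$ with bounded support and $\int h<1$. Then $\Pi\{f: f\geq\phi_t*h\mbox{ everywhere}\}>0$.
\end{lemma}

\cite{MLD2019} place four assumptions on the true density.
\begin{enumerate}[A.]
\item $f_0$ is bounded.
\item There are constants $s,r_0\geq0$ and $M'$, and a function $L$ with $0\leq L<M'f_0$, such that $|f_0(\bfx+\bfy)-f_0(\bfx)|\leq L(\bfx)\exp(s\|\bfy\|^2)\|\bfy\|^{r_0}$ for all $\bfx,\bfy$.
\item $\int\|\bfx\|^qf_0(\bfx)\,d\bfx<\infty$ for some $q>2$.
\item $f_0$ is bounded away from zero on some ball.
\end{enumerate}
Put $\log_+u=\max(\log u,0)$. Assumptions A and C clearly imply
\begin{equation}\label{eq:cond}
\int\left\{\log_+f_0(\bfx)+\|\bfx\|^2\right\}f_0(\bfx)\,d\bfx<\infty,
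\end{equation}
and this is all we use. In particular $f_0$ may have zeros and jumps. It may also be Gaussian, a case that B excludes because $\phi_t(\bfx+\bfy)/\phi_t(\bfx)$ is unbounded in $\bfx$ for $\bfy\neq{\bf 0}$.

\begin{theorem}\label{thm:main}
Let $\Pi$ be the prior of Section \ref{sec:mix}. If the density $f_0$ satisfies A--D, or merely (\ref{eq:cond}), then $\Pi\{f:KL(f_0,f)<\varepsilon\}>0$ for every $\varepsilon>0$.
\end{theorem}

\begin{remark}
The proof is unchanged if each sphere has its own vMF parameters, drawn under $G_0$ from any distribution independently of $(\bfc,r)$. These extra coordinates are left unrestricted in the proof of Lemma \ref{lm:prior}, just as $\bfpi$ is. The upper bound on $\tau$ in Remark 1 of \cite{MLD2019} is therefore unnecessary.
\end{remark}

The last result explains conditions (\ref{eq:rad}) and (\ref{eq:cond}). It is not used in proving Theorem \ref{thm:main}.

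\begin{proposition}\label{pr:sharp}
Consider the mixture (\ref{eq:mix}).
\begin{enumerate}[a.]
\item If (\ref{eq:rad}) fails, then (\ref{eq:KL}) fails for some $f_0$ satisfying A--D.
\item If $G_r=N_+(\mu_r,\sigma_r^2)$, then (\ref{eq:KL}) implies (\ref{eq:cond}).
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:dis}

The proof is short for two reasons. First, it never compares two mixtures from the model, so it needs no topology on mixing distributions and no continuity, decay or upper bound for the kernel. Whatever mass $P$ puts outside the chosen cells can only increase $f_{P,\sigma}$. Second, the identity $\phi_t*\phi_{1-t}=\phi_1$ lets us send the bandwidth to zero before truncating the centers. \cite{WG2008} and \cite{MLD2019} take these two limits together, which is where their moment of order above two enters.

Like the original proof, ours uses only small spheres, on which the FG kernel is nearly Gaussian. It therefore says nothing about the benefit of curvature. Quantifying that benefit would call for a version of Lemma \ref{lm:prior} with explicit probabilities, in which larger spheres follow the shape of the data.

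\section{Appendix}

\subsection*{Proof of Lemma \ref{lm:ker}}
\begin{proof}
Let $\eta>0$, let $\bfc,\bfz,r,\sigma$ satisfy the stated bounds, and let $\|\bfy\|=1$. The triangle and Cauchy-Schwarz inequalities give
$$\frac{\|\bfx-\bfc-r\bfy\|^2}{\sigma^2}
\leq\frac{(\|\bfx-\bfz\|+2\eta)^2}{t+(\sigma^2-t)}
\leq\frac{\|\bfx-\bfz\|^2}{t}+\frac{4\eta^2}{\sigma^2-t}
\leq\frac{\|\bfx-\bfz\|^2}{t}+4\eta.$$
Hence
$$\phi_{\sigma^2}(\bfx-\bfc-r\bfy)\geq\left(\frac{t}{t+2\eta}\right)^{d/2}e^{-2\eta}\,\phi_t(\bfx-\bfz).$$
Choose $\eta$ so small that the factor in front of $\phi_t$ is at least $a$, and average over $\bfy$ as in (\ref{eq:FG}).
\end{proof}

\subsection*{Proof of Lemma \ref{lm:prior}}
\begin{proof}
Choose $a$ with $\int h<a<1$, and take $\eta$ from Lemma \ref{lm:ker}. Cover the support of $h$ by disjoint half-open cubes $B_1,\ldots,B_N$ of diameter $\eta$, and put $A_i=B_i\times(0,\eta]\times\Delta_M$. Consider the event
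\begin{equation}\label{eq:event}
t+\eta\leq\sigma^2\leq t+2\eta,\qquad P(A_i)>\frac1a\int_{B_i}h\quad\mbox{for }i=1,\ldots,N.
\end{equation}
Each $A_i$ has positive $G_0$-measure by (\ref{eq:rad}), and so does the complement of their union. Thus $(P(A_1),\ldots,P(A_N))$ has a Dirichlet density that is positive on $\{u_i>0,\ \sum_iu_i<1\}$. The lower bounds on the $P(A_i)$ in (\ref{eq:event}) sum to less than one, so they define a nonempty open subset of this simplex. Since $\sigma^2$ is independent of $P$ and has a positive density on $(0,\infty)$, the event has positive probability.

On this event, keep only the contribution of the sets $A_i$ to (\ref{eq:mix}). Lemma \ref{lm:ker} applies to every $(\bfc,r,\bfpi)\in A_i$ and every $\bfz\in B_i$, so for all $\bfx$,
$$f_{P,\sigma}(\bfx)\geq\sum_{i=1}^N aP(A_i)\sup_{\bfz\in B_i}\phi_t(\bfx-\bfz)
\geq\sum_{i=1}^N\int_{B_i}\phi_t(\bfx-\bfz)h(\bfz)\,d\bfz=(\phi_t*h)(\bfx).$$
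\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
For a positive function $g$, put $K(g)=\int f_0\log_+(f_0/g)$. If $f\geq g$, then $KL(f_0,f)\leq K(g)$. By Lemma \ref{lm:prior}, it suffices to find $t>0$ and $h\geq0$ with bounded support such that $\int h<1$ and $K(\phi_t*h)<\varepsilon$.

We use the following observation twice:
\begin{equation}\label{eq:dct}
\mbox{if $g_n\to g$ a.e.\ and $g_n(\bfx)\geq e^{-C(1+\|\bfx\|^2)}$ for a fixed $C>0$, then $K(g_n)\to K(g)$.}
\end{equation}
This is dominated convergence, because $\log_+(f_0/g_n)\leq\log_+f_0+C(1+\|\bfx\|^2)$, which is $f_0$-integrable by (\ref{eq:cond}).

\medskip
\noindent{\it Choosing the bandwidth:} Take $e^{-\varepsilon}<a<1$ and $0<b<1-a$. For $0<t<1$ let $h_t=af_0+b\phi_{1-t}$. Then $\int h_t=a+b<1$ and
$$\phi_t*h_t=a\,(\phi_t*f_0)+b\phi_1\geq b\phi_1.$$
As for any integrable function, $\phi_t*f_0\to f_0$ in $L^1$ when $t\to0$, and hence almost everywhere along a sequence. Along that sequence, (\ref{eq:dct}) gives
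$$K(\phi_t*h_t)\to K(af_0+b\phi_1)\leq\log(1/a)<\varepsilon.$$
Fix $t$ with $K(\phi_t*h_t)<\varepsilon$.

\medskip
\noindent{\it Truncating the centers:} For $n\geq1$ let $h_{t,n}(\bfz)=h_t(\bfz)I(\|\bfz\|\leq n)$. Then $\phi_t*h_{t,n}$ increases to $\phi_t*h_t$. Since $\|\bfx-\bfz\|^2\leq2(1+\|\bfx\|^2)$ for $\|\bfz\|\leq1$,
$$(\phi_t*h_{t,n})(\bfx)\geq(2\pi t)^{-d/2}\,e^{-(1+\|\bfx\|^2)/t}\int_{\|\bfz\|\leq1}h_t(\bfz)\,d\bfz,$$
and the last integral is positive. By (\ref{eq:dct}), $K(\phi_t*h_{t,n})<\varepsilon$ for some $n$. The function $h=h_{t,n}$ has the required properties.
\end{proof}

\subsection*{Proof of Proposition \ref{pr:sharp}}
\begin{proof}[Proof of part (a)]
If (\ref{eq:rad}) fails, there is a $\delta>0$ such that $P(r\geq\delta)=1$ almost surely. Let $U=\{\bfx:\|\bfx\|<\delta\}$ and $\bar\tau=\max_j\tau_j$. Fix $\bfc$, $\bfe$ and $r\geq\delta$, and let $T$ be the set of unit vectors $\bfy$ with $\bfc+r\bfy+\bfe\in U$. The points $\bfc\pm r\bfy+\bfe$ are at least $2\delta$ apart, so $T$ and $-T$ are disjoint. For each $\nu=\nu_{\bfmu_j,\tau_j}$ we have $\nu(-T)\geq e^{-2\bar\tau}\nu(T)$, and therefore $\nu(T)\leq\kappa$, where $\kappa=(1+e^{-2\bar\tau})^{-1}<1$. Averaging gives $\int_Uf_{P,\sigma}\leq\kappa$ almost surely.

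Let $f_0(\bfx)\propto e^{-\lambda\|\bfx\|}$, with $\lambda$ so large that $\int_Uf_0>\kappa$. Assumptions A, C and D are clear. Assumption B holds with $s=r_0=1$, because
$$\frac{|f_0(\bfx+\bfy)-f_0(\bfx)|}{f_0(\bfx)}\leq\lambda\|\bfy\|e^{\lambda\|\bfy\|}\leq\lambda e^{\lambda^2/4}e^{\|\bfy\|^2}\|\bfy\|.$$
But Pinsker's inequality gives $KL(f_0,f_{P,\sigma})\geq2\left(\int_Uf_0-\kappa\right)^2>0$ almost surely.
\end{proof}

\begin{proof}[Proof of part (b)]
We adapt the exponential moment argument of \citet[Theorem 3.4]{N2026}. For small $\beta>0$, the function $\exp\{\beta(\|\bfc\|^2+r^2)\}$ is integrable under $G_0$, the mean of $P$, and hence almost surely under $P$. Also $\|\bfc+r\bfy+\bfe\|^2\leq3(\|\bfc\|^2+r^2+\|\bfe\|^2)$. So $\Pi$-almost every $f$ satisfies $\int e^{\gamma\|\bfx\|^2}f(\bfx)\,d\bfx<\infty$ for some $\gamma>0$ depending on $f$, and it is bounded by (\ref{eq:FG}).

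By (\ref{eq:KL}), some such $f$ has $KL(f_0,f)<\infty$. The negative part of $f_0\log(f_0/f)$ is at most $f$, so $K(f)<\infty$. Where $f_0>0$,
$$\log_+f_0\leq\log_+\frac{f_0}{f}+\log_+(\sup f)
\qquad\mbox{and}\qquad
\gamma\|\bfx\|^2\leq\log_+\frac{f_0}{f}+\frac{e^{\gamma\|\bfx\|^2}f}{f_0},$$
the second inequality following from $\log u\leq u$ at $u=e^{\gamma\|\bfx\|^2}f/f_0$. Integrating both against $f_0$ gives (\ref{eq:cond}).
\end{proof}

\end{document}
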